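\documentclass{article}

\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\EXP}{\mathsf{EXP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\title{The Round Complexity of Density Constrained Reinforcement Learning:\\ Separating Upper from Lower Density Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Density constrained reinforcement learning (DCRL) bounds the discounted state density from above (\emph{caps}) and from below (\emph{floors}). It is solved in rounds that alternate an unconstrained RL computation, a density evaluation and a multiplier update. We ask how many rounds are needed to meet every bound up to a relative error, in finite MDPs with exact evaluations. For floors alone, at a fixed discount and accuracy, we show that polylogarithmically many rounds suffice. For caps, we construct strictly feasible MDPs of horizon $O(\log|S|)$ on which every deterministic method that ignores the names of states and actions still exceeds a cap by a factor $|S|^{\Omega(1)}$ after $|S|^{\Omega(1)}$ rounds. When the MDP is given by a simulator of size $N$, with two actions and horizon at most $N$, caps are $\EXP$-hard even up to a factor $2^{N^{\Omega(1)}}$, while floors can be approximated in $\PSPACE$. Hence, unless $\PSPACE=\EXP$, no deterministic method enforces caps in $\poly(N)$ rounds of polynomial-space updates. Finally, we show that $\mathrm{polylog}^{O(H)}$ rounds suffice for caps at fixed accuracy and logarithmic or shorter horizon $H$, so the exponential dependence on $H$ in our lower bound is of the right form.
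\end{abstract}

\section{Introduction}

\citet{qin2021} proposed to state the requirements of a control task as bounds $\rho_{min}(s)\le\rho^\pi(s)\le\rho_{max}(s)$ on the state density. The capacity of a charging station is a cap, and the minimum dose of a crop spray is a floor. There is one constraint per state, so treating each as a separate value function constraint is hopeless in a large system. Their algorithm instead uses duality to fold all constraints into one modified reward. Each round solves an unconstrained RL problem, evaluates the density, and updates all multipliers at once.

This approach scales only if the number of rounds stays small as the state space grows. The error must also be relative, since a typical density is of order $1/|S|$ and a small additive violation may be many times the cap. The convergence theorem of \citet{qin2021} gives no bound on the number of rounds. The standard analyses of Lagrangian methods give bounds that are polynomial in the number of constraints or in the \emph{width}, which here is about the reciprocal of the smallest density bound.

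There is good reason to expect better. With a single decision, DCRL is a positive linear program. With deterministic transitions, it is a network flow problem. In both cases the number of rounds can be made polynomial in the horizon and polylogarithmic in the size and the width \citep{luby1993,young2001,awerbuch2007,haeupler2023}.

We show that for stochastic dynamics this expectation is right for floors and wrong for caps. The obstruction is that caps can force a policy to carry out a computation exponentially longer than the horizon. Our MDP asks the policy for a few intermediate results of such a computation. False answers make many different trajectories end in the same state, and a cap detects this concentration.

\textbf{The contributions are:} 1) An unconditional $|S|^{\Omega(1)}$ lower bound on the number of rounds needed for caps, for all deterministic methods that ignore the names of states and actions (Theorem~\ref{thm:blind}). 2) A proof that approximating caps is $\EXP$-complete for simulators of polynomial horizon. Unless $\PSPACE=\EXP$, this excludes polynomially many rounds for a class of methods that may use names and even Newton steps (Theorem~\ref{thm:exp}). 3) An algorithm that meets feasible floors and a reward target in polylogarithmically many rounds at a fixed discount and accuracy (Theorem~\ref{thm:floors}). 4) An algorithm for caps whose number of rounds is polylogarithmic at every fixed horizon and accuracy (Theorem~\ref{thm:caps}). All results assume exact evaluations. We do not study sample complexity.

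\section{Related Work}

Density bounds and their duality with value functions are studied by \citet{chen2019}, \citet{qin2021} and \citet{decooman2024}. They fit into constrained MDPs \citep{altman1999} and convex MDPs, for which many primal-dual and splitting methods are available \citep{ding2020,zahavy2021,grontas2024}. \citet{jin2020} obtain relative guarantees for many constraints at a cost polynomial in the width. Width can be traded for a number of optimization calls nearly linear in the number of constraints \citep{grigoriadis1996,garg2007}.

Algorithms that avoid both dependences are known for positive linear programs \citep{luby1993,young2001,mahoney2016} and for flows along short paths \citep{awerbuch2007,haeupler2023}. We know of no earlier such algorithm, or obstruction to one, for stochastic dynamics. The lower bound of \citet{klein2015} applies to methods that only combine the answers of a linear optimization oracle. The algorithms just cited bypass that bound, whereas our models allow updates of their kind. Solving positive linear programs exactly is $\mathsf{P}$-complete \citep{trevisan1998}, and planning in succinct MDPs of unbounded horizon is $\EXP$-complete \citep{littman1997}. Our hardness result needs neither high accuracy nor a long horizon.

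Several of our tools are borrowed. Bisecting an exponential computation through low-degree extensions comes from the refereed games of \citet{feige1997}, which is the work closest in technique. Their protocol has two competing players who exchange private messages with a referee. Ours has one agent who observes the whole state, and the new ingredient is a test that turns a false answer into high density. We also use random curves \citep{beaver1990}, degree reduction \citep{shen1992}, and chains of locally computable polynomials \citep{trevisan2007}. Our unconditional model is colour refinement, whose connection to linear programming is due to \citet{grohe2014}, and we fool it with a twist in the style of \citet{cai1992}. The policy update for floors is that of \citet{dayan1997}. Its analysis extends telescoping arguments for static multiplicative iterations \citep{cohen2019,zhao2023} to the Bellman equation.

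\section{Preliminaries}

\paragraph{Markov Decision Processes (MDP).}
An MDP has finite sets $S$ and $A$ with $|A|\ge2$, transition probabilities $P(s,a,s')$, a reward $r(s,a)\ge0$, a discount $\gamma\in(0,1)$ and an initial distribution $\phi$. Policies may be randomized and history dependent. We write $(PV)(s,a)=\sum_{s'}P(s,a,s')V(s')$. The value and Q functions of a stationary policy $\pi$ for a reward $\sigma$ satisfy $Q=\sigma+\gamma PV$ and $V(s)=\sum_a\pi(a|s)Q(s,a)$.

The MDP has \emph{horizon $H$} if $S$ is partitioned into layers $S_0,\dots,S_{H-1}$ and an absorbing state $\bot$ as follows. The distribution $\phi$ is supported on $S_0$, and transitions from $S_j$ lead to $S_{j+1}\cup\{\bot\}$, where $S_H=\emptyset$. The state $\bot$ has no reward and no constraint.

\paragraph{Density Functions.}
The state-action density and the state density of $\pi$ are
\[
\bar\rho^\pi(s,a)=\sum_{j\ge0}\gamma^j\Pr\nolimits^\pi(s_j=s,\,a_j=a),\qquad \rho^\pi(s)=\sum_a\bar\rho^\pi(s,a).
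\]
The state-action densities are exactly the nonnegative solutions of the linear flow equations. In particular, a convex combination $\bar\rho$ of them is the density of the stationary policy $\pi(a|s)\propto\bar\rho(s,a)$ \citep{altman1999}.

\section{The Round Complexity of Density Constraints}

We first define two models of an iterative method. We then build one family of MDPs that gives a lower bound in each model, and finally present the two algorithms. All proofs are in the appendix.

\subsection{Problem Statement}

An instance is an MDP with floors $\rho_{min}(s)\in[0,\infty)$ and caps $\rho_{max}(s)\in(0,\infty]$. It is \emph{feasible} if some policy satisfies $\rho_{min}\le\rho^\pi\le\rho_{max}$. The \emph{overload} of a policy is
\[
\ov(\pi)=\max_{s}\ \rho^\pi(s)/\rho_{max}(s).
\]

\paragraph{Label-Blind Methods.}
View an MDP of horizon $H$ as a directed graph whose nodes are the states and the state-action pairs. There is an edge $s\to(s,a)$ of weight $1$, and an edge $(s,a)\to s'$ of weight $P(s,a,s')$ whenever this is positive. Each node holds a \emph{record} of unlimited size. Initially a state holds its layer and $\phi(s),\rho_{min}(s),\rho_{max}(s)$, and a pair holds $r(s,a)$.

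In one \emph{step}, every node replaces its record by a function of its own record, the multiset of (weight, record) pairs of its out-neighbours, the same multiset for its in-neighbours, and the multiset of all records. The function is arbitrary and may depend on $\gamma$ and the step number, but it is deterministic and the same at all nodes. At the end, $\pi(a|s)$ is read from the record of $(s,a)$. We call this a \emph{label-blind method}.

Computing a Q function, a density, or an optimal or entropy-regularized optimal policy for a stored reward takes $O(H)$ steps, if ties are split evenly. So a round of the algorithm of \citet{qin2021}, run exactly, takes $O(H)$ steps. The same holds for exact tabular natural policy gradient, multiplicative weights and extragradient methods from a uniform start, with any use of momentum, averaging or adaptive step sizes.

\paragraph{Table Methods.}
In a \emph{simulator instance}, states and actions are bit strings. Boolean circuits of total size $N$ sample $\phi$ and $P(s,a,\cdot)$ from fair coins and output the density bounds as binary fractions or $\infty$. There may be $2^N$ states.

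A \emph{table method} maintains a string of length at most $2^{\poly(N)}$. In each round, a deterministic machine with $\poly(N)$ work space and read access to the instance and the old string writes the new string. The last string lists the rational probabilities of a stationary policy. Rational linear systems can be solved in space polylogarithmic in their size \citep{csanky1976,borodin1977}. One round can therefore perform a Bellman backup, an exact evaluation of a density or a Q function, or a Newton step on all states at once. Exact planning at horizon $H$ takes $O(H)$ rounds. A table method may use the names of states and actions freely.

\subsection{An MDP That Audits a Computation}
\label{sec:construction}

Let $\F$ be a field whose size $q$ is a power of two. Identify its additive group with $\F_2^{\log_2 q}$, and let $\ip{u}{y}\in\F_2$ be the dot product. Let $T=2^h$. A \emph{chain} is a sequence of polynomials $f_0,\dots,f_T$ over $\F$ in $n\ge0$ variables, of total degree at most $D\ge1$, together with maps $L_{t,i}:\F^n\to\F^n$ and $\Psi_t:\F^n\times\F^\nu\to\F$ such that
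\begin{equation}\label{eq:chain}
f_{t+1}(z)=\Psi_t\big(z;\,f_t(L_{t,1}(z)),\dots,f_t(L_{t,\nu}(z))\big)\qquad\text{for all }z\in\F^n,\ 0\le t<T.
\end{equation}
Put $\Delta=\nu D$ and assume $q\ge2\Delta$. Fix a set $\Lambda\subset\F$ of size $q/2$ and distinct points $\alpha_1,\dots,\alpha_\nu\in\F\setminus\Lambda$. We define an MDP with $A=\F$, zero reward and horizon $h+3$. Its definition uses only $f_0$ and the maps in \eqref{eq:chain}.

\textbf{Game states (layers $0,\dots,h$).} A state of layer $j$ consists of
\begin{itemize}
\item a dyadic interval $[t_1,t_2]\subseteq[0,T]$ of length $2^{h-j}$;
\item an \emph{anchor} $(x,y)\in\F^n\times\F$, called true if $f_{t_1}(x)=y$;
\item a \emph{pledge} $(z,u,b)\in\F^n\times\F\times\F_2$, called true if $\ip{u}{f_{t_2}(z)}=b$;
\item a \emph{probe} $w\in\F^n$, drawn uniformly whenever a game state is entered.
\end{itemize}
Initially the interval is $[0,T]$, the entries $x,z,u$ are independent and uniform, $y=f_0(x)$ and $b=0$.

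In layers $j<h$, let $t_\circ$ be the midpoint of the interval. The action $a$ is read as a claim that $f_{t_\circ}(w)=a$. A fair coin selects one of two moves.
\begin{itemize}
\item \emph{Right.} The interval becomes $[t_\circ,t_2]$, the anchor becomes $(w,a)$, and the pledge is kept.
\item \emph{Left.} The interval becomes $[t_1,t_\circ]$, the anchor is kept, and the pledge becomes $(w,u',\ip{u'}{a})$ for a fresh uniform $u'\in\F$.
\end{itemize}
The states of layer $h$ are called \emph{leaves}. From layer $h$ on, all actions have the same effect.

\textbf{Audit states and stations (layers $h+1$ and $h+2$).} A \emph{site} is a tuple $\theta=(t,z,u,\Gamma)$ with $0\le t<T$, $z\in\F^n$ and $u\in\F$, where $\Gamma:\F\to\F^n$ is a polynomial curve of degree at most $\nu$ with $\Gamma(\alpha_i)=L_{t,i}(z)$ for all $i$. There are $Z=Tq^{2n+1}$ sites.

At a leaf with interval $[t,t+1]$, draw $\lambda\in\Lambda$ uniformly. Let $\theta=(t,z,u,\Gamma)$ be the unique site with the leaf's $t,z,u$ and with $\Gamma(\lambda)=x$. Draw $g$ uniformly from the $q^\Delta$ univariate polynomials of degree at most $\Delta$ with $g(\lambda)=y$. If
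\begin{equation}\label{eq:test}
\big\langle u,\ \Psi_t(z;\,g(\alpha_1),\dots,g(\alpha_\nu))\big\rangle\ne b,
\end{equation}
move to the \emph{audit state} $(\theta,g,\lambda)$. Otherwise move to $\bot$. The audit state leads to the \emph{station} $(\theta,g)$, and the station leads to $\bot$.

A station forgets $\lambda$, so it collects trajectories with different values of $\lambda$. If the anchor and the pledge are true, only wrong polynomials $g$ satisfy \eqref{eq:test}, and each of them is compatible with few values of $\lambda$. If the anchor is true and the pledge is false, the polynomial $f_t\circ\Gamma$ satisfies \eqref{eq:test}, and it is compatible with every $\lambda$.

\begin{lemma}\label{lem:gap}
Let $c_\star=2\Delta/(Zq^{\Delta+1})$.
\begin{enumerate}
\item[(a)] If $f_T\equiv0$, some deterministic stationary policy visits each station with probability at most $c_\star$.
\item[(b)] If $f_T\equiv1$, every policy visits some station with probability at least $c_\star\cdot q/(4\Delta T^2)$.
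\end{enumerate}
\end{lemma}

\subsection{Lower Bounds for Caps}

We first apply the construction to two chains of constants whose rules differ only in the middle. A label-blind method needs about $T/2$ steps to notice the difference.

\begin{theorem}\label{thm:blind}
Let $\gamma\in(0,1)$, $h\ge6$, $T=2^h$ and $H=h+3$. There is an instance of horizon $H$ with at most $(2T)^{13}$ states, $(2T)^3$ actions, no floors, and one common cap on the last layer, such that:
\begin{enumerate}
\item[(a)] some deterministic policy has overload at most $1/2$;
\item[(b)] every label-blind method that takes at most $T/2-2H$ steps returns a policy with overload at least $T$.
\end{enumerate}
\end{theorem}

Thus after $\Omega(|S|^{1/13}/\log|S|)$ rounds some cap is still exceeded by a factor $\Omega(|S|^{1/13})$, although the instance is strictly feasible and every RL subproblem is solved exactly. To treat methods that use names, we take a chain that encodes a hard computation. The next lemma is a standard arithmetization, and we include its proof for completeness.

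\begin{lemma}\label{lem:chain}
Let $\mathcal L\in\EXP$. From an input $\xi$ one can compute in polynomial time numbers $n,D,\nu,h\le\poly(|\xi|)$ with the following property. Over every finite field of characteristic two there is a chain with these parameters such that $f_T\equiv0$ if $\xi\in\mathcal L$ and $f_T\equiv1$ otherwise. Given $\xi$ and $t$, the maps $f_0$, $L_{t,i}$ and $\Psi_t$ can be evaluated with $\poly(|\xi|)$ bit and field operations.
\end{lemma}

\begin{theorem}\label{thm:exp}
Fix a rational $\gamma\in(0,1)$. Consider simulator instances of size $N$ with two actions, horizon at most $N$, no floors, and one common cap on the last layer. Their feasibility is decidable in $\EXP$. For some constant $\kappa>0$, it is $\EXP$-hard to distinguish the following cases:
\begin{enumerate}
\item[(a)] some deterministic policy satisfies all caps;
\item[(b)] every policy has overload greater than $2^{N^\kappa}$.
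\end{enumerate}
Consequently, if a table method with $\poly(N)$ rounds attains overload at most $2^{N^\kappa}$ on all feasible instances of this kind, then $\PSPACE=\EXP$.
\end{theorem}

\textbf{Remark 1.} \citet{qin2021} argue informally that state-wise constraints cannot be replaced by a manageable number of value function constraints. Theorem~\ref{thm:exp} gives a precise version of this claim. At polynomial horizon, polynomially many nonnegative cost constraints can be met within a constant factor by polynomially many planning calls \citep{grigoriadis1996}, and hence in $\PSPACE$. So caps have no efficient reduction to that problem unless $\PSPACE=\EXP$. The theorem also shows that folding the caps into one reward does not avoid the difficulty.

\textbf{Remark 2.} The lower bounds concern pointwise relative violation, and the overloaded states carry little probability. The total excess $\sum_s\max(0,\rho^\pi(s)-\rho_{max}(s))$ has bounded subgradients. Standard no-regret updates therefore make it small in a number of rounds independent of $|S|$ \citep{evendar2009,zahavy2021}. That guarantee allows an individual station to be overloaded by a very large factor.

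\subsection{An Algorithm for Floors}

We treat constraints of the form
\begin{equation}\label{eq:cover}
\ell_i(\pi):=\sum_{s,a}d_i(s,a)\,\bar\rho^\pi(s,a)\ge1,\qquad i=1,\dots,m,\qquad d_i\ge0 .
\end{equation}
A floor at $s$ is the case $d_i=\mathbf 1_s/\rho_{min}(s)$, and a reward target $J>0$ is the case $d_i=r/J$. We add $d_0\equiv1-\gamma$, for which $\ell_0\equiv1$. Each pass through the inner loop of Algorithm~\ref{alg:floors} is one round, consisting of one density evaluation and one Q function evaluation.

\begin{algorithm}[h]
\caption{Multiplicative updates for density floors}
\label{alg:floors}
\begin{algorithmic}[1]
\STATE \textbf{Input} MDP, functions $d_0,\dots,d_m$, integers $K$ and $E$
\STATE $w_i\leftarrow1$ for $i=0,\dots,m$
\FOR{each of $E$ epochs}
\STATE $\pi_1\leftarrow$ the uniform policy
\FOR{$k=1,\dots,K$}
\STATE Compute $\bar\rho^{\pi_k}$ and set $\sigma_k\leftarrow\sum_i w_i\,d_i/\ell_i(\pi_k)$
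\STATE Compute the functions $Q_k,V_k$ of $\pi_k$ for the reward $\sigma_k$
\STATE $\pi_{k+1}(a|s)\leftarrow\pi_k(a|s)\,Q_k(s,a)/V_k(s)$
\ENDFOR
\STATE $\bar\ell_i\leftarrow\frac1K\sum_{k=1}^K\ell_i(\pi_k)$ and $w_i\leftarrow w_i/\bar\ell_i$ for all $i$
\ENDFOR
\STATE \textbf{Return} the stationary policy $\bar\pi$ whose density is the average of all $KE$ computed densities
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:floors}
Suppose \eqref{eq:cover} is feasible. Let $\epsilon\in(0,1/3)$, $B=\max_i\|d_i\|_\infty$ and
\[
H_\epsilon=\Big\lceil\frac1{1-\gamma}\ln\frac{B}{\epsilon(1-\gamma)}\Big\rceil,\qquad K\ge\frac{H_\epsilon\ln|A|}{\epsilon},\qquad E\ge\frac{\ln(m+1)}{\epsilon}.
\]
Then Algorithm~\ref{alg:floors} returns a policy with $\ell_i(\bar\pi)\ge1-3\epsilon$ for every $i$. Thus $O(\epsilon^{-2}H_\epsilon\log|A|\log(m+1))$ rounds suffice.

For simulator instances with floors only, a fixed rational $\gamma$ and $\epsilon=1/\poly(N)$, the algorithm is a table method with $\poly(N)$ rounds. Feasible instances can then be distinguished in $\PSPACE$ from those in which no policy has $\rho^\pi\ge(1-3\epsilon)\rho_{min}$.
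\end{theorem}

\textbf{Remark 3.} For floors and a reward target, Algorithm~\ref{alg:floors} is label-blind. If $\gamma$ and $\epsilon$ are fixed and $|A|,B\le\poly(|S|)$, it takes $O(\log^3|S|)$ rounds. The instances of Theorem~\ref{thm:blind} lie in the same parameter range. To maximize the reward subject to feasible floors, one can bisect on $J$, since a failed run proves that $J$ exceeds the constrained optimum.

\subsection{Caps at a Short Horizon}

The bound of Theorem~\ref{thm:blind} is exponential in $H$. We now give an upper bound of the same form. In an MDP of horizon $H$, consider constraints
\begin{equation}\label{eq:pack}
C_i(\pi):=\mathbb E^\pi\sum_{j<H}c_i(s_j,a_j)\le1,\qquad i=1,\dots,m,
\end{equation}
where $c_i\ge0$ vanishes at $\bot$. A cap at $s\in S_j$ is the case $c_i=\gamma^j\mathbf 1_s/\rho_{max}(s)$. A budget on a nonnegative cost also has this form. We add $c_0$, equal to $1/H$ outside $\bot$ and $0$ at $\bot$, for which $C_0\le1$ always holds.

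Given $\epsilon\in(0,1]$, set
\[
p=\Big\lceil\frac{H\ln|A|}{\epsilon}\Big\rceil,\quad \eta=\frac{\epsilon}{(p+1)H},\quad L=\Big\lceil\frac1\eta\ln\frac{2(m+1)}{\epsilon}\Big\rceil,\quad M=\Big\lceil\frac{2LH}{\epsilon}\Big\rceil .
\]
For multipliers $\sigma\in\reals_{>0}^{m+1}$, put $V_\sigma(\bot)=0$ and define for $s\ne\bot$, by backward induction,
\[
Q_\sigma=\sum_i\sigma_ic_i+PV_\sigma,\qquad V_\sigma(s)=\Big(\frac1{|A|}\sum_aQ_\sigma(s,a)^{-p}\Big)^{-1/p},\qquad \omega_\sigma(s,a)=\frac1{|A|}\Big(\frac{V_\sigma(s)}{Q_\sigma(s,a)}\Big)^{p+1}.
\]
Any weights $\omega\ge0$ define a flow $X=X[\omega]$ outside $\bot$ by forward induction:
\[
X(s,a)=\omega(s,a)\,\mathrm{in}_X(s),\qquad \mathrm{in}_X(s)=\phi(s)+\sum_{s',a'}P(s',a',s)X(s',a').
\]

The algorithm starts from $\sigma=\mathbf 1$ and runs for $M^{H+1}$ rounds. In round $k$ it computes $\omega_k=\omega_\sigma$ and multiplies $\sigma_i$ by $e^\eta$ for every $i$ with $c_i\cdot X[\omega_k]>e^{3\epsilon}$.

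To form the output, split the rounds into consecutive \emph{$j$-blocks} of length $M^{H-j}$, for each $j=-1,\dots,H-1$. For $s\in S_j$, let $\tilde\omega_k(s,a)$ be the minimum of $\omega_{k'}(s,a)$ over the $j$-block containing $k$. Let $\bar X$ be the average of $X[\tilde\omega_k]$ over all rounds. Return $\bar\pi(a|s)\propto\bar X(s,a)$, uniform where $\bar X(s,\cdot)=0$.

\begin{theorem}\label{thm:caps}
If the MDP has horizon $H$ and \eqref{eq:pack} is feasible, then $C_i(\bar\pi)\le e^{5\epsilon}$ for all $i$. The number of rounds is $M^{H+1}$, where $M=O\big(\epsilon^{-3}H^3\log|A|\,\log(2m/\epsilon)\big)$.
\end{theorem}

\textbf{Remark 4.} The bound does not depend on the sizes of the caps, and for caps the algorithm is label-blind. Consider instances of horizon $H$ with at most $2^{13H}$ states and actions. By Theorems~\ref{thm:blind} and~\ref{thm:caps}, the worst-case number of label-blind steps needed to reach overload $2$ lies between $2^{\Omega(H)}$ and $2^{O(H\log H)}$.

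\section{Conclusion and future works}

Caps and floors enter the Lagrangian of DCRL symmetrically, but they need very different numbers of rounds. Floors can be enforced with polylogarithmically many Q function and density evaluations at a fixed discount and accuracy. Caps need exponentially many rounds in the horizon for label-blind methods, and superpolynomially many in the simulator size for table methods unless $\PSPACE=\EXP$. Within these models, a scalable guarantee for caps must restrict the dynamics, bound the width or the horizon, or measure violation in aggregate.

We have not optimized the exponent $1/13$, and the base of the exponential in $H$ is undetermined. Our algorithms treat caps and floors separately. Handling both at a fixed horizon, and extending Theorem~\ref{thm:floors} to sampled evaluations, remain open.

\begin{thebibliography}{99}\small

\bibitem[Altman(1999)]{altman1999} E. Altman. \emph{Constrained Markov Decision Processes}. Chapman and Hall, 1999.

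\bibitem[Awerbuch et al.(2007)]{awerbuch2007} B. Awerbuch, R. Khandekar, and S. Rao. Distributed algorithms for multicommodity flow problems via approximate steepest descent framework. \emph{SODA}, 2007.

\bibitem[Beaver and Feigenbaum(1990)]{beaver1990} D. Beaver and J. Feigenbaum. Hiding instances in multioracle queries. \emph{STACS}, 1990.

\bibitem[Borodin(1977)]{borodin1977} A. Borodin. On relating time and space to size and depth. \emph{SIAM J. Comput.}, 1977.

\bibitem[Cai et al.(1992)]{cai1992} J.-Y. Cai, M. F\"urer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica}, 1992.

\bibitem[Chen and Ames(2019)]{chen2019} Y. Chen and A. D. Ames. Duality between density function and value function with applications in constrained optimal control and Markov decision process. arXiv:1902.09583, 2019.

\bibitem[Cohen et al.(2019)]{cohen2019} M. B. Cohen, B. Cousins, Y. T. Lee, and X. Yang. A near-optimal algorithm for approximating the John ellipsoid. \emph{COLT}, 2019.

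\bibitem[Csanky(1976)]{csanky1976} L. Csanky. Fast parallel matrix inversion algorithms. \emph{SIAM J. Comput.}, 1976.

\bibitem[Dayan and Hinton(1997)]{dayan1997} P. Dayan and G. E. Hinton. Using expectation-maximization for reinforcement learning. \emph{Neural Computation}, 1997.

\bibitem[De Cooman and Suykens(2024)]{decooman2024} B. De Cooman and J. Suykens. A dual perspective of reinforcement learning for imposing policy constraints. arXiv:2404.16468, 2024.

\bibitem[Ding et al.(2020)]{ding2020} D. Ding, K. Zhang, T. Ba\c{s}ar, and M. Jovanovi\'c. Natural policy gradient primal-dual method for constrained Markov decision processes. \emph{NeurIPS}, 2020.

\bibitem[Even-Dar et al.(2009)]{evendar2009} E. Even-Dar, S. M. Kakade, and Y. Mansour. Online Markov decision processes. \emph{Math. Oper. Res.}, 2009.

\bibitem[Feige and Kilian(1997)]{feige1997} U. Feige and J. Kilian. Making games short. \emph{STOC}, 1997.

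\bibitem[Garg and K\"onemann(2007)]{garg2007} N. Garg and J. K\"onemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. \emph{SIAM J. Comput.}, 2007.

\bibitem[Grigoriadis and Khachiyan(1996)]{grigoriadis1996} M. D. Grigoriadis and L. G. Khachiyan. Coordination complexity of parallel price-directive decomposition. \emph{Math. Oper. Res.}, 1996.

\bibitem[Grohe et al.(2014)]{grohe2014} M. Grohe, K. Kersting, M. Mladenov, and E. Selman. Dimension reduction via colour refinement. \emph{ESA}, 2014.

\bibitem[Grontas et al.(2024)]{grontas2024} P. D. Grontas, A. Tsiamis, and J. Lygeros. Operator splitting for convex constrained Markov decision processes. arXiv:2412.14002, 2024.

\bibitem[Haeupler et al.(2023)]{haeupler2023} B. Haeupler, D. E. Hershkowitz, and T. Saranurak. Maximum length-constrained flows and disjoint paths: distributed, deterministic, and fast. \emph{STOC}, 2023.

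\bibitem[Jin and Sidford(2020)]{jin2020} Y. Jin and A. Sidford. Efficiently solving MDPs with stochastic mirror descent. \emph{ICML}, 2020.

\bibitem[Klein and Young(2015)]{klein2015} P. Klein and N. E. Young. On the number of iterations for Dantzig--Wolfe optimization and packing-covering approximation algorithms. \emph{SIAM J. Comput.}, 2015.

\bibitem[Littman(1997)]{littman1997} M. L. Littman. Probabilistic propositional planning: representations and complexity. \emph{AAAI}, 1997.

\bibitem[Luby and Nisan(1993)]{luby1993} M. Luby and N. Nisan. A parallel approximation algorithm for positive linear programming. \emph{STOC}, 1993.

\bibitem[Mahoney et al.(2016)]{mahoney2016} M. W. Mahoney, S. Rao, D. Wang, and P. Zhang. Approximating the solution to mixed packing and covering LPs in parallel $\tilde O(\epsilon^{-3})$ time. \emph{ICALP}, 2016.

\bibitem[Qin et al.(2021)]{qin2021} Z. Qin, Y. Chen, and C. Fan. Density constrained reinforcement learning. \emph{ICML}, 2021. arXiv:2106.12764.

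\bibitem[Shen(1992)]{shen1992} A. Shen. IP = PSPACE: simplified proof. \emph{J. ACM}, 1992.

\bibitem[Shoup(1990)]{shoup1990} V. Shoup. New algorithms for finding irreducible polynomials over finite fields. \emph{Math. Comp.}, 1990.

\bibitem[Trevisan and Vadhan(2007)]{trevisan2007} L. Trevisan and S. Vadhan. Pseudorandomness and average-case complexity via uniform reductions. \emph{Computational Complexity}, 2007.

\bibitem[Trevisan and Xhafa(1998)]{trevisan1998} L. Trevisan and F. Xhafa. The parallel complexity of positive linear programming. \emph{Parallel Processing Letters}, 1998.

\bibitem[Young(2001)]{young2001} N. E. Young. Sequential and parallel algorithms for mixed packing and covering. \emph{FOCS}, 2001.

\bibitem[Zhao(2023)]{zhao2023} R. Zhao. Convergence rate analysis of the multiplicative gradient method for PET-type problems. \emph{Oper. Res. Lett.}, 2023.

\end{thebibliography}

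\appendix
\section{Proofs of Statements and Theorems}

\subsection{Proof of Lemma~\ref{lem:gap}}

(a) The interval and the entries $x,z,u,w$ evolve independently of the actions, and they are jointly uniform in every layer. Indeed, this holds initially, and a move replaces $(x,z,u)$ by $(w,z,u)$ or by $(x,w,u')$ and draws a fresh probe. For fixed $t,z,\lambda$, the map $x\mapsto\Gamma$ is a bijection from $\F^n$ onto the curves allowed in a site. Hence the site $\theta$ drawn at the leaf is uniform over the $Z$ sites and independent of $\lambda$.

Let the policy play $a=f_{t_\circ}(w)$. The initial anchor is true, and the initial pledge is true because $f_T\equiv0$. Both moves keep them true. So at the leaf $y=f_t(\Gamma(\lambda))$ and $b=\ip{u}{f_{t+1}(z)}$.

Write $g_\theta=f_t\circ\Gamma$. This polynomial has degree at most $\Delta$, and \eqref{eq:chain} gives
\begin{equation}\label{eq:true}
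\Psi_t(z;\,g_\theta(\alpha_1),\dots,g_\theta(\alpha_\nu))=f_{t+1}(z).
\end{equation}
Therefore $g_\theta$ does not satisfy \eqref{eq:test}, and the station $(\theta,g_\theta)$ is never visited. A station $(\theta,g)$ with $g\ne g_\theta$ can be visited only if $g(\lambda)=g_\theta(\lambda)$, which holds for at most $\Delta$ values of $\lambda$. Its probability is at most
\[
\frac1Z\cdot\frac{\Delta}{q/2}\cdot q^{-\Delta}=c_\star .
\]

(b) Call a game state \emph{bad} if its anchor is true and its pledge is false. The initial state is bad when $\ip{u}{1}\ne0$, which has probability $1/2$.

Consider any history ending in a bad state of a layer $j<h$, and any action $a$. If $a=f_{t_\circ}(w)$, the right move leads to a bad state, and it has probability $1/2$. Otherwise the left move leads to a bad state whenever $\ip{u'}{a-f_{t_\circ}(w)}=1$, for a total probability of $1/4$. So under any policy the leaf is bad with probability at least $\frac12 4^{-h}=1/(2T^2)$.

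At a bad leaf we have $g_\theta(\lambda)=f_t(x)=y$ for every $\lambda$, so $g=g_\theta$ is drawn with probability $q^{-\Delta}$. Since the pledge is false, \eqref{eq:true} shows that $g_\theta$ satisfies \eqref{eq:test}. The $Z$ stations $(\theta,g_\theta)$ therefore have total probability at least $q^{-\Delta}/(2T^2)$. One of them has probability at least
\[
\frac{1}{2T^2Zq^{\Delta}}=c_\star\cdot\frac{q}{4\Delta T^2}. \tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:blind}}

\textbf{Two instances.} Take $n=0$, $\nu=D=\Delta=1$ and $q=(2T)^3$. For $e\in\{0,1\}$, consider the chain of constants with $f_0=0$ and $\Psi_t(y)=y+\beta_t$, where $\beta_{T/2}=e$ and all other $\beta_t$ are zero. Then $f_T=e$. Let $\M^e$ be the resulting MDP, with cap $2c_\star\gamma^{h+2}$ at every station and no other constraint.

We have $q/(4T^2)=2T$. By Lemma~\ref{lem:gap}, $\M^0$ has a deterministic policy of overload at most $1/2$, and every policy in $\M^1$ has overload at least $T$. The instance of the theorem is $\M^0$.

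Since $n=0$, a game state is $([t_1,t_2],y,u,b)$, an audit state is $(t,u,g,\lambda)$, and a station is $(t,u,g)$. The number of states is at most
\[
4Tq^2+Tq^4/2+Tq^3+1\le Tq^4\le(2T)^{13}.
\]
The two instances have the same nodes and initial records. They differ only in the edges leaving the pairs at leaves with interval $[T/2,T/2+1]$.

\textbf{Equivalence relations.} Call the game states and their pairs \emph{game nodes}. For $\delta\in\F^{\{0,\dots,T\}}$, let $\tau_\delta$ act on game nodes by
\[
y\mapsto y+\delta_{t_1},\qquad b\mapsto b+\ip{u}{\delta_{t_2}},\qquad a\mapsto a+\delta_{t_\circ},
\]
except that actions at leaves are unchanged. By the definition of the two moves, $\tau_\delta$ is a weight-preserving automorphism of the subgraph on the game nodes. This subgraph is the same in both instances.

For $0\le k\le T/2-1$, put $J_k=\{k+1,\dots,T-k-1\}$ and define an equivalence relation $\sim_k$ as follows.
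\begin{itemize}
\item Two game nodes are equivalent if they are related by some $\tau_\delta$ with $\delta$ supported on $J_k$.
\item If $\{t,t+1\}\subseteq J_k$, two audit states or two stations with index $t$ are equivalent if they differ only in $g$. So are their pairs with equal actions.
\item Every other node is equivalent only to itself.
\end{itemize}
The relation $\sim_{k+1}$ refines $\sim_k$. Nodes related by $\sim_0$ have equal initial records, because $0,T\notin J_0$ and all stations have the same cap.

\textbf{Claim.} \emph{Let $k\le T/2-2$, $v\sim_{k+1}v'$ and $e,e'\in\{0,1\}$. The out-edges of $v$ in $\M^e$ and of $v'$ in $\M^{e'}$ can be matched bijectively so that matched edges have equal weights and $\sim_k$-equivalent endpoints. The same holds for in-edges.}

Edges between game nodes are matched by $\tau_\delta$. The edges between $\bot$ and its own pairs are matched with themselves. Every other edge lies in the part of the graph that follows the leaves with some interval $[t,t+1]$.

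Consider a pair at the leaf $([t,t+1],y,u,b)$, and fix $\lambda$. As $g$ ranges over the $q$ polynomials of degree at most one with $g(\lambda)=y$, the value $g(\alpha_1)$ ranges over $\F$. So the number of these $g$ that satisfy \eqref{eq:test} is
\begin{equation}\label{eq:count}
q/2\ \text{ if }u\ne0,\qquad q\ \text{ if }(u,b)=(0,1),\qquad 0\ \text{ if }(u,b)=(0,0),
\end{equation}
whatever $\beta_t$ is. Each gives an edge of weight $2/q^2$, and the remaining weight goes to $\bot$. In particular $\bot$ has the same weighted in-edges in both instances, which settles $v=v'=\bot$. For the remaining nodes of this part there are two cases.

Suppose first that $\{t,t+1\}\not\subseteq J_k$. Then neither $t$ nor $t+1$ lies in $J_{k+1}$, so $v=v'$. Also $t\ne T/2$, since $k\le T/2-2$. This part is then identical in both instances, and we match each edge with itself.

Suppose now that $\{t,t+1\}\subseteq J_k$. Two leaves with this interval are $\sim_k$-equivalent exactly when they have the same $u$ and, if $u=0$, the same $b$. We check each type of edge.
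\begin{itemize}
\item By \eqref{eq:count}, equivalent leaf pairs have the same number of edges into each class of audit states, and the same weight into $\bot$.
\item The in-edges of an audit state $(t,u,g,\lambda)$ come from the pairs of a single leaf, the one with $y=g(\lambda)$ and $b=1+\ip{u}{g(\alpha_1)+\beta_t}$. The class of this leaf depends on neither $g$ nor $\beta_t$.
\item The edges from audit states through their pairs to stations, and on through station pairs to $\bot$, are preserved by any permutation of the polynomials $g$.
\end{itemize}
This proves the claim.

\textbf{Conclusion.} Fix a label-blind method. We show by induction on $k\le T/2-1$ that if $v\sim_kv'$, then $v$ in $\M^e$ and $v'$ in $\M^{e'}$ hold the same record after $k$ steps. This holds for $k=0$. Assume it for some $k\le T/2-2$. Taking $v=v'$ shows that the multiset of all records is the same in both instances. If $v\sim_{k+1}v'$, their own records agree, and by the claim so do their two neighbourhood multisets. Hence their next records agree.

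Now let the method stop within $T/2-2H$ steps. Append $2(H-1)$ steps that compute the density of its output layer by layer. The total is less than $T/2-1$, so every station obtains the same density in $\M^0$ as in $\M^1$. The overload is at least $T$ in $\M^1$, and therefore also in $\M^0$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:chain}}

Take a one-tape machine that decides $\mathcal L$ within $T_0=2^{\poly(|\xi|)}$ steps and repeats its final configuration after halting. Encode each cell, together with the control state if the head is there, by $2^{k_0}$ bits for a constant $k_0$. Encode a blank cell without the head by zeros. We may arrange that bit $0$ of the final configuration is $1$ exactly when the machine accepts. Place the tape on a cycle of $2^n$ bits, with $n=\poly(|\xi|)$ so large that the head never wraps around.

Let $R=2^{k_0+1}$. Bit $i$ of the next configuration is a fixed Boolean function of the $k_0$ low bits of $i$ and of the current bits $i-R,\dots,i+R$. Let $\psi$ be the multilinear extension of this function. Let $F_j$ be the multilinear extension of configuration $j$, viewed as a function on $\{0,1\}^n$. The initial configuration has polynomially many nonzero bits, so $F_0$ can be evaluated efficiently.

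In characteristic two, adding and subtracting $1$ modulo $2^n$ are given on Boolean points by
\[
z_i\mapsto z_i+\prod_{l<i}z_l\qquad\text{and}\qquad z_i\mapsto z_i+\prod_{l<i}(1+z_l).
\]
Composing these gives, for $|d|\le R$, a polynomial map $U_d$ of degree at most $n^R$ that adds $d$ on Boolean points. The polynomial
\[
G(z)=\psi\big(z_1,\dots,z_{k_0};\,F_j(U_{-R}(z)),\dots,F_j(U_R(z))\big)
\]
agrees with $F_{j+1}$ on $\{0,1\}^n$. Its degree is at most $D=k_0+(2R+1)n^{R+1}$.

Now apply to $G$, for $i=1,\dots,n$ in turn, the operation
\[
f\mapsto(1-z_i)\,f|_{z_i=0}+z_i\,f|_{z_i=1}.
\]
It replaces every positive power of $z_i$ by $z_i$, so it preserves the Boolean values and does not raise the degree. The final result is multilinear and therefore equals $F_{j+1}$. We have passed from $F_j$ to $F_{j+1}$ in $n+1$ steps of the form \eqref{eq:chain} with $\nu=2R+1$, ignoring unused arguments.

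Start with $f_0=F_0$ and repeat this $T_0$ times. Take one more step to the constant $1-F_{T_0}(0,\dots,0)$, and pad with identity steps until the length is a power of two. The type of step $t$ is computable from $t$ in polynomial time, and $n,D,\nu,h$ do not depend on the field. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:exp}}

All transition probabilities can be found by enumerating the coins. Feasibility is then a linear program in $\bar\rho$ of size $2^{O(N)}$, so it is in $\EXP$.

For hardness, fix an $\EXP$-complete language $\mathcal L$ and an input $\xi$ with $|\xi|\ge2$. Take the parameters of Lemma~\ref{lem:chain}, and let $q$ be the least power of two with $q>4\Delta T^2\,2^{|\xi|}$. Then $\log q=\poly(|\xi|)$, and $\F$ can be constructed in deterministic polynomial time \citep{shoup1990}. Let $\Lambda$ be the set of elements with leading bit $1$.

Each state of the MDP of Section~\ref{sec:construction} has polynomially many bits. Each transition can be sampled exactly from fair coins in polynomial time. In particular, $\Gamma$ is found by interpolation, and $g$ by drawing its $\Delta$ nonconstant coefficients. Strings that encode no state are never reached. We place them in layer $0$ and send them to $\bot$.

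To obtain two actions, let the agent spell out $a$ in $\log_2q$ binary steps, storing the bits chosen so far in the state. This does not change the achievable station probabilities, and it places all stations in layer $j^*=h\log_2q+2$. Give each station the cap $\gamma^{j^*}c_\star$, a rational number of polynomial length. After padding, the instance has size $N$ with $j^*<N\le|\xi|^{1/\kappa}$ for a constant $\kappa>0$.

By Lemmas~\ref{lem:gap} and~\ref{lem:chain}, case (a) holds if $\xi\in\mathcal L$. Otherwise every policy has overload at least $q/(4\Delta T^2)>2^{|\xi|}\ge2^{N^\kappa}$, which is case (b).

Finally, suppose a table method as in the statement exists. Append a round that checks that the output is a policy, computes its density, and tests whether its overload is at most $2^{N^\kappa}$. The test succeeds in case (a) and fails in case (b). Its outcome can be computed without storing any table, by recomputing each bit of the previous table whenever it is read. The recursion has polynomial depth and uses polynomial space per level. Hence $\mathcal L\in\PSPACE$. \hfill$\square$

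\subsection{Proof of Theorem~\ref{thm:floors}}

Let $\pi^\star$ satisfy \eqref{eq:cover}. A policy with full support reaches every pair that $\pi^\star$ reaches, so it has $\ell_i>0$ for all $i$. Since $d_0>0$, its Q function for $\sigma_k$ is positive, and the next policy again has full support. The algorithm is therefore well defined.

Fix an epoch. For nonnegative numbers $Y_1,\dots,Y_K$, write $\widehat Y=(\prod_kY_k)^{1/K}$. By H\"older's inequality, the geometric mean of a sum is at least the sum of the geometric means.

The policy updates telescope:
\[
\prod_{k=1}^K\frac{Q_k(s,a)}{V_k(s)}=\frac{\pi_{K+1}(a|s)}{\pi_1(a|s)}\le|A|.
\]
By the choice of $K$, we have $|A|^{-1/K}\ge e^{-\epsilon/H_\epsilon}$. Applying H\"older's inequality to $Q_k=\sigma_k+\gamma PV_k$ gives, for every pair $(s,a)$,
\begin{equation}\label{eq:super}
\widehat V(s)\ge e^{-\epsilon/H_\epsilon}\,\widehat Q(s,a)\ge e^{-\epsilon/H_\epsilon}\big(\widehat\sigma(s,a)+\gamma(P\widehat V)(s,a)\big).
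\end{equation}
Similarly, and then by the inequality of arithmetic and geometric means,
\[
\widehat\sigma\ge\sum_iw_i\,d_i/\widehat{\ell_i}\ge\sum_iw_i\,d_i/\bar\ell_i .
\]
The choice of $H_\epsilon$ gives $B\gamma^{H_\epsilon}/(1-\gamma)\le\epsilon$. So the first $H_\epsilon$ time steps contribute at least $1-\epsilon$ to each $\ell_i(\pi^\star)$. Unrolling \eqref{eq:super} for $H_\epsilon$ steps along $\pi^\star$ yields
\[
\phi\cdot\widehat V\ge e^{-\epsilon}\,\mathbb E^{\pi^\star}\sum_{j<H_\epsilon}\gamma^j\widehat\sigma(s_j,a_j)\ge(1-\epsilon)^2\sum_i\frac{w_i}{\bar\ell_i}.
\]
On the other hand, $\phi\cdot V_k=\sigma_k\cdot\bar\rho^{\pi_k}=\sum_iw_i$ for every $k$. H\"older's inequality then gives $\phi\cdot\widehat V\le\sum_iw_i$. Thus an epoch multiplies $\sum_iw_i$ by at most $(1-\epsilon)^{-2}$.

Let $\bar\ell_i^{(j)}$ be the value of $\bar\ell_i$ in epoch $j$. The final weight of constraint $i$ is
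\[
\prod_{j=1}^E\frac{1}{\bar\ell_i^{(j)}}\le(m+1)(1-\epsilon)^{-2E}.
\]
It follows that
\[
\ell_i(\bar\pi)=\frac1E\sum_j\bar\ell_i^{(j)}\ge\Big(\prod_j\bar\ell_i^{(j)}\Big)^{1/E}\ge(m+1)^{-1/E}(1-\epsilon)^2\ge(1-\epsilon)^3\ge1-3\epsilon .
\]

For a simulator instance, $m$, $|A|$ and $B$ are at most $2^{O(N)}$, so we may take $KE=\poly(N)$. All operations are rational. By Cramer's rule, a round multiplies the largest bit length of a stored numerator or denominator by at most $(|S||A|)^{O(1)}$. All tables therefore have length $2^{\poly(N)}$. Each round consists of rational arithmetic and linear solves, which take space polylogarithmic in this length. So the algorithm is a table method.

To decide the gap problem, reject if some $\ell_i$ vanishes under the uniform policy. Otherwise run the algorithm and test whether $\rho^{\bar\pi}\ge(1-3\epsilon)\rho_{min}$. As in the proof of Theorem~\ref{thm:exp}, this takes polynomial space. \hfill$\square$

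\subsection{Proof of Theorem~\ref{thm:caps}}

Outside $\bot$, the functions $V_\sigma$ and $Q_\sigma$ are positive, nondecreasing in $\sigma$, and homogeneous of degree one in $\sigma$. The average of $(V_\sigma(s)/Q_\sigma(s,a))^p$ over $a$ is $1$, so Jensen's inequality gives
\begin{equation}\label{eq:mass}
\sum_a\omega_\sigma(s,a)\ge1 .
\end{equation}
Put $\Phi(\sigma)=\phi\cdot V_\sigma$. The weight $\omega_\sigma(s,a)$ is the derivative of $V_\sigma(s)$ with respect to $Q_\sigma(s,a)$. By the chain rule, $\partial\Phi/\partial\sigma_i=c_i\cdot X[\omega_\sigma]$.

\textbf{The multipliers stay bounded.} Suppose $\sigma\le\sigma'\le e^\eta\sigma$. Then $V_{\sigma'}\ge V_\sigma$ and $Q_{\sigma'}\le e^\eta Q_\sigma$. Hence $\omega_{\sigma'}\ge e^{-\epsilon/H}\omega_\sigma$ and $X[\omega_{\sigma'}]\ge e^{-\epsilon}X[\omega_\sigma]$. Along one update, the derivative of $\Phi$ in each raised coordinate therefore stays above $e^{2\epsilon}$. Summing over the updates, at all times
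\[
\Phi(\sigma)\ge e^{2\epsilon}\big(\|\sigma\|_1-(m+1)\big).
\]
Also $V_\sigma(s)\le|A|^{1/p}Q_\sigma(s,a)\le e^{\epsilon/H}Q_\sigma(s,a)$ for every $a$. Unrolling this along a feasible policy gives $\Phi(\sigma)\le e^\epsilon\|\sigma\|_1$. Combining the two bounds,
\[
\|\sigma\|_1\le\frac{m+1}{1-e^{-\epsilon}}\le\frac{2(m+1)}{\epsilon}\le e^{\eta L}.
\]
So each multiplier is raised at most $L$ times, and each $V_\sigma(s)$ grows by a factor of at most $e^{\eta L}$ over the whole run.

\textbf{The flow $\bar X$ nearly satisfies the constraints.} Fix $i$ and $k$. The $(H-1)$-block containing $k$ has $M>L$ rounds, so in one of them, say $k'$, the multiplier $\sigma_i$ is not raised. The blocks are nested, so $\tilde\omega_k\le\omega_{k'}$ at every pair. Hence $c_i\cdot X[\tilde\omega_k]\le c_i\cdot X[\omega_{k'}]\le e^{3\epsilon}$. Averaging over $k$ gives $c_i\cdot\bar X\le e^{3\epsilon}$.

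\textbf{The flow $\bar X$ loses little mass at each state.} Fix $s\in S_j$. Call a $j$-block \emph{calm} if $V_\sigma(s)$ grows by a factor of at most $e^\eta$ from its first round to its last round $k^+$. At most $L$ of the $j$-blocks are not calm. Since $Q_\sigma$ is nondecreasing over the rounds, every round $k$ of a calm block has $\omega_k(s,a)\ge e^{-\epsilon/H}\omega_{k^+}(s,a)$. By \eqref{eq:mass}, $\sum_a\tilde\omega_k(s,a)\ge e^{-\epsilon/H}$ throughout a calm block.

The inflow of $X[\tilde\omega_k]$ at $s$ depends only on the weights of earlier layers, so it is constant on each $(j-1)$-block. Such a block consists of $M$ $j$-blocks, and the calm ones form a fraction of at least $1-L/M\ge1-\epsilon/(2H)\ge e^{-\epsilon/H}$. Averaging over $k$ gives
\[
\sum_a\bar X(s,a)\ge e^{-2\epsilon/H}\,\mathrm{in}_{\bar X}(s).
\]
By induction on $j$, this implies for $s\in S_j$ that
\[
\Pr\nolimits^{\bar\pi}(s_j=s)\le e^{2\epsilon j/H}\,\mathrm{in}_{\bar X}(s),\qquad \Pr\nolimits^{\bar\pi}(s_j=s,\,a_j=a)\le e^{2\epsilon(j+1)/H}\,\bar X(s,a).
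\]
Therefore $C_i(\bar\pi)\le e^{2\epsilon}\,c_i\cdot\bar X\le e^{5\epsilon}$. The bound on $M$ follows from the definitions of $p$, $\eta$ and $L$. \hfill$\square$

\begin{thebibliography}{1}\small
\bibitem[Zahavy et al.(2021)]{zahavy2021} T. Zahavy, B. O'Donoghue, G. Desjardins, and S. Singh. Reward is enough for convex MDPs. \emph{NeurIPS}, 2021.
\end{thebibliography}

\end{document}
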